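# From Local to Global Flatness in Federated Learning: Tight Round Bounds for Model-Size Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware methods for federated learning (FL), such as FedNSAM, seek a globally flat minimum while sending only model-size messages. We study two basic versions of this task: estimating the global sharpness of a common minimizer of the clients, and selecting the flatter of two such minimizers, each within a factor $\alpha$. Fix $\alpha$ and the number $N$ of clients, and let the dimension $d$ grow. For $\alpha>N$, local sharpness solves both problems in one round. For $1<\alpha<N$ and any fixed $c>0$, every protocol whose messages have at most $d^{3/2-c}$ bits needs $\Omega(\log d)$ rounds, whatever the clients compute. This holds on a smooth example with zero flatness distance, in which each client has the same Hessian spectrum at both minimizers.

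For messages of between $d\log^3d$ and $d^{1+o(1)}$ bits, we give a protocol with $(1+o(1))\log d/(4\log\beta)$ rounds, where $\beta=(\sqrt\alpha+\sqrt{\alpha-1})^2$. Its leading constant is within 3% of optimal when $\beta\le N-1$, and exactly optimal when $\beta$ is also an integer.

**Keywords:** Federated Learning, Sharpness-Aware Minimization, Communication Complexity

## 1 Introduction

In FL, clients train a shared model by exchanging short messages with a server. Sharpness-aware minimization (SAM) [2] is often used as the local optimizer [3], in the hope that flat minima generalize better. Liu et al. [1] observe that locally flat models can average to a globally sharp one. They attribute this to the spread of the local models, which they call the **flatness distance**. Their algorithm FedNSAM uses global momentum to align the clients, and it uploads one model-size vector per client in each round.

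We ask how far this approach can be improved at that communication cost. To isolate the question of flatness, suppose that optimization is finished. Two points are known to minimize every client loss, so the flatness distance is zero at either one. How many rounds does it take to tell which point is globally flatter?

The answer is a single bit, which makes a lower bound difficult. A protocol might measure the sharpness without locating the sharp direction, so showing that this direction is hard to find is not enough.

**Contributions.**

- We prove a round lower bound for detecting a sharp direction. It covers arbitrary protocols with up to $d^{3/2-c}$ bits per message. The main step uses **decoy subspaces** to show that a protocol with little information about the direction cannot tell whether it exists.
- For every fixed $1<\alpha<N$, we construct two minimizers whose global sharpness differs by more than a factor $\alpha$. With $o(\log d)$ rounds, such a protocol picks the flatter one with probability at most $1/2+o(1)$. The threshold $N$ cannot be raised.
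- We give a two-vector protocol, **FedProbe**. For fixed $1<\alpha<N$ and nearly model-size messages, it matches the lower bound up to a constant factor. The leading constants agree for $\alpha=M^2/(4(M-1))$, $M=3,\dots,N$.

## 2 Related Work

- **Global flatness in FL.** FedSMOO [4], FedLESAM [5], FedNSAM [1] and FedVSSAM [6] correct the local perturbation with global information. These works give algorithms and convergence guarantees. Our lower bound applies to each of them when messages have finite precision.

- **Lower bounds.** Arjevani and Shamir [7] prove multi-round bounds for distributed convex optimization under a structural assumption, and a one-round bound without it. The closest work is that of Simchowitz, El Alaoui and Recht [8]. They prove tight bounds for finding eigenvectors from matrix–vector queries, and note that their method extends to testing for a spike. We borrow their view that information about a spike grows geometrically. Kacham and Woodruff [9] treat matrix recovery from adaptive linear measurements. Operator-norm estimation has quadratic lower bounds for nonadaptive linear sketches [10, 11]. Dagan, Kur and Shamir [12] prove a quadratic communication bound for outputting a vector nearly orthogonal to two random subspaces. We know of no earlier multi-round bound for constant-factor estimation of the top eigenvalue that allows arbitrary messages of superlinear length.

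- **Tools.** We use the Busemann–Straus–Grinberg inequality, in the form given in [15]. Lemma 4 is a simple one-way relative of the subspace sampling theorem of Klartag and Regev [13], and it follows their use of hypercontractivity. Wang [14] gives tight bounds for the associated vector-in-subspace problem. Revealing random side information to weaken dependencies is familiar from pinning arguments [16].

## 3 Rethinking Global Flatness in FL

### 3.1 FL Problem Setup

Client $i\in[N]$ holds a twice continuously differentiable loss $F_i$ on $\mathbb R^d$, and $F=\frac1N\sum_iF_i$. At a point $\theta$ that minimizes every $F_i$, write
$$H_i=\nabla^2F_i(\theta)\succeq0,\qquad H=\frac1N\sum_iH_i,\qquad \Lambda(\theta)=\|H\|.$$
Matrix norms are operator norms, and logarithms are natural. We call $\Lambda$ the **global sharpness**. It is the leading coefficient of the global SAM objective in [1]:
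$$\max_{\|\delta\|\le\rho}F(\theta+\delta)=F(\theta)+\tfrac12\rho^2\Lambda(\theta)+o(\rho^2).$$

**Definition 1 (Estimation and selection).** An *$\alpha$-estimate* is a number $\hat\Lambda$ with $\hat\Lambda\le\Lambda\le\alpha\hat\Lambda$. Given common minimizers $\theta_+$ and $\theta_-$, an *$\alpha$-selection* is one of them whose global sharpness is at most $\alpha$ times that of the other.

**Definition 2 (Protocol).** An *$(R,s)$-protocol* has $R$ rounds. In each round, all clients simultaneously send $s$ bits each. A message may be any measurable function of the sender's loss, shared randomness, and all messages of earlier rounds. The server computes the output from the messages and the randomness.

Local computation and downlink traffic are free. Any number of local steps, any momentum rule and any client sampling scheme are therefore allowed.

### 3.2 What Local Flatness Guarantees

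Since each $H_i\succeq0$,
$$\frac1N\max_i\|H_i\|\le\Lambda\le\max_i\|H_i\|.\tag{1}$$
Thus one number per client gives an $N$-estimate. Also, given $\alpha$-estimates at two points, the point with the smaller estimate is an $\alpha$-selection. The question is what it costs to beat the factor $N$.

## 4 Proposed Algorithm: FedProbe

### 4.1 The Algorithm

Let $T_j$ be the Chebyshev polynomial of degree $j$.

> **Algorithm 1: FedProbe**
> 1. Draw independent $x_0,y_0\sim\mathcal N(0,I_d)$ from the shared randomness.
> 2. In round $r=1,\dots,R$, client $i$ sends $H_ix_{r-1}$ and $H_iy_{r-1}$. Their averages are $x_r$ and $y_r$.
> 3. The server obtains $x_0^\top H^jy_0=\langle x_{\lfloor j/2\rfloor},y_{\lceil j/2\rceil}\rangle$ for $0\le j\le2R$.
> 4. It computes $\hat a=\sup\{a>0:\ |x_0^\top T_{2R}(2H/a-I)y_0|>26R\sqrt d\}$ and returns $\hat a/(1+1/d)$.

Appendix C specifies the rounding that makes the messages finite.

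### 4.2 Discussion

- **Comparison with Lanczos.** For independent probes, $\mathbb E(x_0^\top By_0)^2=\|B\|_F^2$. Hence $R$ rounds give access to the trace of a polynomial of degree $4R$. For $\alpha=1+\varepsilon$ with small fixed $\varepsilon$, FedProbe takes about $\log d/(8\sqrt\varepsilon)$ rounds. This is half the number of steps in the classical guarantee for single-vector Lanczos [17].
- **Comparison with matrix sketching.** Bilinear probes are standard for estimating Schatten norms [18, 19]. FedProbe combines them with Chebyshev filtering. Its role here is to show that the lower bound is attained.

## 5 Theoretical Analysis

We fix the scale of the problem as follows.

**Assumption 1.** At each minimizer under consideration, $1\le\max_i\|H_i\|\le2$.

For $\alpha>1$ and integers $M>\alpha$, define
$$\beta=(\sqrt\alpha+\sqrt{\alpha-1})^2,\qquad \gamma_M=\frac{1+\sqrt{(\alpha-1)(M-1)}}{1-\sqrt{(\alpha-1)/(M-1)}}.$$
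When $\alpha<N$, let $\gamma=\min_{\alpha<M\le N}\gamma_M$. The letter $C$ denotes absolute constants.

### 5.1 Upper Bound

**Theorem 1.** *Suppose that Assumption 1 holds, $d\ge C$, and $\beta^{2R}\ge CR\sqrt d$. With probability at least $0.9$, FedProbe returns a $(1+1/d)\alpha$-estimate, using messages of $O(Rd\log(Nd))$ bits.*

### 5.2 Lower Bound

Let $2\le M\le N$. For $i\le M$, let $H_i$ be the orthogonal projection $P_i$ onto an $n$-dimensional subspace $E_i\subset\mathbb R^d$. The remaining clients have $H_i=0$. We compare two laws.

- **Null:** the $E_i$ are independent and uniform.
- **Planted:** a unit vector $v$ is drawn uniformly. Given $v$, the $E_i$ are independent and uniform among subspaces containing $v$.

Each client's input has the same distribution in both cases.

**Theorem 2 (Indistinguishability).** *Let $m,n$ be integers with $2\le m\le n/2$ and $n<d$. Suppose that $s\ge d$ and*
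$$g:=\frac{(M-1)(d-n)}{n-m}\ge1.$$
*For every $(R,s)$-protocol, the total variation distance between its outputs under the two laws is at most*
$$C\,\frac{M^2R^3\,s\,g^{R-1}}{n\sqrt m}.\tag{2}$$

The proof places a random $m$-dimensional decoy $Y_i$, independent of $v$, inside each $E_i$. The decoys appear only in the analysis. We first show that information about $v$ grows by at most a factor $g$ per round. While this information is much smaller than $\sqrt m$, moving $v$ into one client's decoy is almost undetectable. After that move, the client's next message has exactly its null distribution, given the decoys and the earlier messages. We apply this argument to one message at a time.

### 5.3 Two Minimizers with Zero Flatness Distance

**Theorem 3.** *Fix $N\ge2$, $1<\alpha<N$ and $c,\epsilon\in(0,1/2)$, and let $d\to\infty$. There is a distribution over losses $F_1,\dots,F_N$ on $\mathbb R^{d+1}$ with the following properties.*

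1. *Every $F_i$ is $C$-smooth, and $\|\nabla F_i-\nabla F\|\le C$ everywhere.*
2. *Every $F_i$ has exactly the same two fixed global minimizers $\theta_\pm$. Its Hessian has the same spectrum at both, and Assumption 1 holds.*
3. *With probability $1-o(1)$, the global sharpness of one minimizer exceeds $\alpha$ times that of the other.*
4. *An $(R,s)$-protocol with $d\le s\le d^{3/2-c}$ and*
$$R\le(1-\epsilon)\frac{\log(d^{3/2}/s)}{2\log\gamma}\tag{3}$$
*selects the flatter minimizer with probability at most $1/2+o(1)$.*

*For large $d$, such a protocol also cannot return an $\alpha$-estimate with probability $2/3$ on every instance satisfying Assumption 1.*

The example satisfies the three assumptions of [1], with exact gradients. Local gradient descent started at either minimizer stays there, so the flatness distance is zero. Even so, the global sharpness can differ by a factor arbitrarily close to $N$.

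### 5.4 Round Complexity

**Corollary 1.** *Fix $N\ge2$ and $\alpha>1$, and let $d\log^3d\le s\le d^{1+o(1)}$. For either problem in Definition 1, let $R^\star$ be the least number of rounds that gives success probability $2/3$ on every instance satisfying Assumption 1. If $\alpha>N$, then $R^\star\le1$ for large $d$. If $\alpha<N$, then*
$$(1-o(1))\frac{\log d}{4\log\gamma}\le R^\star\le(1+o(1))\frac{\log d}{4\log\beta}.$$
*If $\beta\le N-1$, then $\log\gamma\le1.022\log\beta$. If $\beta\in\{2,\dots,N-1\}$, then $\gamma=\beta$.*

For example, with at least four clients, estimating global sharpness within a factor $4/3$ takes $(1+o(1))\log_{81}d$ rounds. Theorem 2 also allows the factor to vary with $d$.

**Corollary 2.** *Consider estimation with success probability $2/3$ under Assumption 1, with $N\ge2$ and $d$ large.*

*(a) Fix $R\ge1$. With $s=kd$ and $k\ge1$, every protocol has factor $\Omega_R(\min\{N,(d/k^2)^{1/(4R+3)}\})$. The factor $O_R(\min\{N,d^{1/(4R)}\})$ is attained with $k=O_R(\log(Nd))$.*

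*(b) If $d^{-1/4}\le\varepsilon\le1/100$ and $s\le d^{1+o(1)}$, a $(1+\varepsilon)$-estimate needs $\Omega(\varepsilon^{-1/2}\log d)$ rounds.*

## 6 Conclusion

Local flatness determines global flatness within a factor $N$. With nearly model-size messages, any fixed factor strictly between $1$ and $N$ costs $\Theta(\log d)$ rounds in the worst case, even at zero flatness distance. No choice of perturbation, momentum or local optimizer avoids this cost. We have not determined the leading constant for every $\alpha$ or for polynomially longer messages. Our lower bound gives nothing once $s\ge d^{3/2}$.

## Appendix A: Basic Facts and Notation

Besides standard Gaussian concentration, we use three published results.

**Fact 1 (Busemann–Straus–Grinberg; [15, Theorem 1.2] applied to an indicator).** Let $K\subset\mathbb R^D$ be a bounded Borel set, and let $E$ be a uniform $k$-dimensional subspace, $1\le k<D$. With $\omega_j$ the volume of the unit ball in $\mathbb R^j$,
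$$\mathbb E\big(\mathrm{vol}_k(K\cap E)/\omega_k\big)^D\le\big(\mathrm{vol}_D(K)/\omega_D\big)^k.$$

**Fact 2 (Hermite expansion and hypercontractivity [20]).** Let $f$ be bounded, and let $z,z'$ be $\varrho$-correlated standard Gaussian vectors. Then $\mathbb Ef(z)f(z')=\sum_{j\ge0}w_j\varrho^j$, with $w_j\ge0$ and $w_0=(\mathbb Ef)^2$. For $0\le\varrho\le1$, this sum is at most $\|f\|_{1+\varrho}^2$.

**Fact 3 (Gordon [21]).** Let $\Phi,\Psi$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E\Phi_{x,y}\Phi_{x',y'}\ge\mathbb E\Psi_{x,y}\Psi_{x',y'}$, with equality whenever $x=x'$. Then for every $u$,
$$\Pr(\min_x\max_y\Phi\ge u)\ge\Pr(\min_x\max_y\Psi\ge u).$$

**Uniform measures.** Let $\sigma_E$ be the uniform law on the unit sphere of $E$, and let $\sigma=\sigma_{\mathbb R^d}$. Let $\mu_U$ be the uniform law on $n$-dimensional subspaces containing $U$. We write $U+v$ for $U+\mathbb Rv$. The orthogonal group acts transitively on flags $v\in U\subset E$ of given dimensions. Thus any invariant law on such flags is uniform, and so are its conditional laws.

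**Decoys.** Let $Y=(Y_1,\dots,Y_M)$ consist of $m$-dimensional subspaces. In each of the following laws, $v\sim\sigma$, and the pairs $(Y_j,E_j)$ are independent given $v$.

- $\mathbb Q$: $Y_j$ is uniform and independent of $v$, and $E_j\sim\mu_{Y_j}$.
- $\mathbb P$: $Y_j$ is uniform and independent of $v$, and $E_j\sim\mu_{Y_j+v}$.
- $\mathbb P^{(i)}$: as in $\mathbb P$ for $j\ne i$, but $Y_i$ is uniform among subspaces containing $v$, and $E_i\sim\mu_{Y_i}$.

By invariance, the inputs have the null law under $\mathbb Q$, and the planted law under both $\mathbb P$ and $\mathbb P^{(i)}$. The protocol never sees $Y$.

**Rectangles.** By convexity of total variation, it suffices to prove Theorem 2 for deterministic protocols. The messages of clients $i>M$ are then determined by the other messages, so we omit them.

Let $\Pi^r$ be the transcript of the first $r$ rounds. For a partial transcript $\pi$, let $A_j(\pi)$ be the set of inputs on which client $j$ sends its recorded messages in response to the recorded history. The inputs that produce $\pi$ form the rectangle $\prod_jA_j(\pi)$. Put
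$$\ell_j^r=\log\frac{\mu_{Y_j+v}(A_j(\Pi^r))}{\mu_{Y_j}(A_j(\Pi^r))},\qquad J_j^r=\mathbb E_{\mathbb P}\,\ell_j^r,\qquad J_{-i}^r=\sum_{j\ne i}J_j^r.$$
There are finitely many transcripts, and $\int\mu_{Y_j+v}(A)\,d\sigma(v)=\mu_{Y_j}(A)$. Since $x|\log x|$ is bounded on $[0,1]$, each $\ell_j^r$ is $\mathbb P$-integrable. Also $J_j^0=0$.

## Appendix B: Main Lemmas

**Lemma 1.** *Let $q=(d-m)/(d-n)$. For every $m$-dimensional subspace $U$ and every measurable $A$,*
$$\int\mu_{U+v}(A)^q\,d\sigma(v)\le\mu_U(A)^{\,q-1/(d-n)}.$$

*Proof.* Intersect all subspaces with $U^\perp$, and replace $v$ by its normalized projection onto $U^\perp$, which is uniform. We now work with $k$-dimensional subspaces of $\mathbb R^D$, where $k=n-m$ and $D=d-m$.

Let $h\ge0$ be bounded on the sphere. Apply Fact 1 to $K=\{tu:\|u\|=1,\ 0\le t\le h(u)^{1/k}\}$. In polar coordinates it states that
$$\mathbb E\Big(\int h\,d\sigma_E\Big)^D\le\|h\|_{D/k}^D.$$
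Write $f(v)=\mu_{U+v}(A)$. Sampling the flag $v\in E$ in either order and using Hölder's inequality gives
$$\int hf=\mathbb E\Big[\mathbf 1_A(E)\int h\,d\sigma_E\Big]\le\mu_U(A)^{1-1/D}\|h\|_{D/k}.$$
The exponent conjugate to $D/k$ is $q$. Taking $h=f^{q-1}$ gives $\|f\|_q\le\mu_U(A)^{1-1/D}$. Finally, $q/D=1/(d-n)$. ∎

**Lemma 2 (Information growth).** *For $1\le r\le R$,*
$$\sum_iJ_i^r\le\frac{2MR^2s\,g^{R-1}}{n}.$$

*Proof.* Fix $i$, and put $\tau=q-1=(n-m)/(d-n)$. Let $\pi$ range over the values of $\Pi^{r-1}$ together with client $i$'s message in round $r$. Write $A_j=A_j(\pi)$. Because messages within a round are simultaneous, $A_i$ is the set appearing in $\ell_i^r$. For $j\ne i$, $A_j$ is the set appearing in $\ell_j^{r-1}$.

Omitting terms of probability zero and applying Lemma 1,
$$\begin{aligned}\mathbb E_{\mathbb P}\exp\Big(\tau\ell_i^r-\sum_{j\ne i}\ell_j^{r-1}\Big)&\le\mathbb E_Y\sum_\pi\frac{\int\mu_{Y_i+v}(A_i)^q\,d\sigma(v)}{\mu_{Y_i}(A_i)^\tau}\prod_{j\ne i}\mu_{Y_j}(A_j)\\&\le\mathbb E_{\mathbb Q}\big[\mu_{Y_i}(A_i)^{-1/(d-n)}\big].\end{aligned}$$
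For a fixed sequence of client $i$'s messages, the sets $\prod_{j\ne i}A_j(\pi)$ are disjoint. There are $2^{rs}$ such sequences, so
$$\mathbb E_{\mathbb Q}\big[\mu_{Y_i}(A_i)^{-1}\big]\le\mathbb E_Y\sum_\pi\prod_{j\ne i}\mu_{Y_j}(A_j)\le2^{rs}.$$
Jensen's inequality, applied to the exponential and to the concave power $1/(d-n)$, now gives
$$\tau J_i^r-J_{-i}^{r-1}\le\frac{rs\log2}{d-n}.$$
Divide by $\tau$ and sum over $i$:
$$\sum_iJ_i^r\le g\sum_iJ_i^{r-1}+\frac{Mrs\log2}{n-m}.$$
Iterate this inequality, using $g\ge1$ and $n-m\ge n/2$. ∎

**Lemma 3 (A client's posterior).** *Let $V=(E_i,(Y_j)_{j\ne i},\Pi^r)$, and let $\nu_V$ be the law of $v$ given $V$ under $\mathbb P$. Then*
$$\mathbb E_{\mathbb P}\,\mathrm{KL}(\nu_V\|\sigma_{E_i})\le J_{-i}^r.$$

*Proof.* Define $\tilde{\mathbb P}$ by drawing $(v,E_i)$ as in $\mathbb P$ and, independently, $(Y_j,E_j)_{j\ne i}$ as in $\mathbb Q$. Under $\tilde{\mathbb P}$, the law of $v$ given $V$ is $\sigma_{E_i}$.

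By the rectangle property, the density of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $(v,V)$ is $\exp(\sum_{j\ne i}\ell_j^r)$. The divergence between these two laws of $(v,V)$ is therefore $J_{-i}^r$. By the chain rule, it bounds the conditional divergence of $v$ given $V$. ∎

**Lemma 4 (Hiding a vector in a subspace).** *Let $\nu$ be a law on the unit sphere of an $n$-dimensional space $E$, and let $2\le k\le n$. Draw $v\sim\nu$, and then a uniform $k$-dimensional subspace $U\subset E$ containing $v$. The law of $U$ is within total variation distance*
$$C\,\big(1+\mathrm{KL}(\nu\|\sigma_E)\big)/\sqrt k$$
*of the uniform law.*

*Proof.* We may assume that $\nu$ has a density $f$. Extend it by $f(x)=f(x/\|x\|)$.

First suppose $f\le e^a$ with $a\ge1$. We prove the bound $Ca/\sqrt k$, which is trivial unless $a\le\sqrt k$.

Let $X$ be a standard Gaussian $n\times k$ matrix, and let $u,u'$ be independent uniform unit vectors in $\mathbb R^k$. The pair $(Xu/\|Xu\|,\operatorname{range}X)$ is a uniform flag. After reweighting by $f(Xu)$, it has the law of $(v,U)$. The reweighted law of $X$ has density $L(X)=\mathbb E_uf(Xu)$. The distance in question is thus at most $(\mathbb EL^2-1)^{1/2}$.

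Given $u,u'$, the vectors $Xu$ and $Xu'$ are standard Gaussians with correlation $\varrho=\langle u,u'\rangle$. Since $\varrho$ is symmetric, Fact 2 gives
$$\mathbb EL^2-1=\mathbb E\,\psi(|\varrho|),\qquad\psi(t)=\sum_{j\ge1}w_{2j}t^{2j}.$$
Since $\mathbb Ef^{1+t}\le e^{at}$, it also gives $\psi(t)\le e^{2at}$ on $[0,1]$. For $t\le1/a$ we have $\psi(t)\le(at)^2\psi(1/a)\le e^2a^2t^2$. Combining these bounds,
$$\psi(t)\le e^2a^2t^2e^{2at}\qquad(0\le t\le1).$$
The variable $\sqrt k\,\varrho$ is sub-Gaussian with an absolute constant, and $a\le\sqrt k$. Hence $\mathbb EL^2-1\le Ca^2/k$, as claimed.

For general $f$, let $Z(v)=\max\{1,\lceil\log f(v)\rceil\}$ and $p_j=\nu(Z=j)$. Conditioned on $Z=j$, the density is at most $e^j/p_j$. By convexity, the distance is at most
$$\frac C{\sqrt k}\sum_jp_j\big(j+\log(1/p_j)\big).$$
Since $\sum_{j\ge1}e^{-j}<1$, Gibbs' inequality gives $\sum_jp_j\log(1/p_j)\le\sum_jjp_j$. Finally,
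$$\sum_jjp_j\le1+\mathbb E_\nu(\log f)_+\le2+\mathrm{KL}(\nu\|\sigma_E).\qquad∎$$

**Lemma 5 (Moving the vector into a decoy).** *The laws of $(E_i,Y,\Pi^r)$ under $\mathbb P$ and $\mathbb P^{(i)}$ are within total variation distance*
$$\epsilon_{i,r}:=C\,(1+J_{-i}^r)/\sqrt m.$$

*Proof.* Let $V$ be as in Lemma 3, so that the tuple in question is $(V,Y_i)$. The pair $(v,V)$ has the same law under both measures. It therefore suffices to show, under each measure, that the law of $Y_i$ given $V$ is close on average to the uniform law on $m$-dimensional subspaces of $E_i$.

*Under $\mathbb P^{(i)}$.* Given $(v,V)$, the subspace $Y_i$ is uniform subject to $v\in Y_i\subset E_i$. Lemma 4 with $k=m$, followed by Lemma 3, gives the required bound.

*Under $\mathbb P$.* Draw a uniform $(n-m)$-dimensional subspace $U$ containing $v$, with $(v,U)$ independent of $Y_i$. Set $E_i=Y_i+U$. This space almost surely has dimension $n$, and it contains $Y_i+v$. Given $(Y_i,v)$, its law is invariant under the orthogonal maps that fix $Y_i+v$ pointwise. It therefore has law $\mu_{Y_i+v}$, so this construction realizes $\mathbb P$.

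Given $(v,V)$, the subspace $U$ is uniform subject to $v\in U\subset E_i$. Apply Lemma 4 with $k=n-m\ge m$, and then Lemma 3. On average, the law of $U$ given $V$ is within $C(1+J_{-i}^r)/\sqrt m$ of uniform in $E_i$.

Given $U$, the pair $(Y_i,E_i)$ is independent of $v$ and of the other clients' data. Hence the law of $Y_i$ given $(U,V)$ is a kernel that depends only on $(U,E_i)$. Feeding this kernel an exactly uniform $U\subset E_i$ produces the law of $Y_i$ given $E_i$ alone, which is uniform. Kernels do not increase total variation, so the bound passes from $U$ to $Y_i$. ∎

The last lemma bounds the sharpness under the null law. Its limiting form is the familiar spectral edge of a sum of free projections (see, for example, [22]). We prove the finite-dimensional version that we need.

**Lemma 6 (Null sharpness).** *Let $M\le d$ and $t>0$. Put*
$$\phi(x)=x+\sqrt{(M-1)(1-x^2)},\qquad\xi=\frac{\sqrt{d-n-1}-2t}{\sqrt d+\sqrt M+t}.$$
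*If $\xi\ge1/\sqrt M$, then under the null law $\|\sum_iP_i\|\le\phi(\xi)^2$ with probability at least $1-3e^{-t^2/2}$.*

*Proof.* Write $E_i=\ker G_i$, where the $G_i$ are independent standard Gaussian $(d-n)\times d$ matrices. Fix $b>\phi(\xi)$. Let $\mathcal X$ be the set of $d\times M$ matrices $X$ with unit columns $x_i$ and $\|X\|\ge b$.

Suppose $\|\sum_iP_i\|\ge b^2$, with top unit eigenvector $u$. Choose unit vectors $x_i\in E_i$ with $\langle x_i,u\rangle=\|P_iu\|$. They form a matrix $X\in\mathcal X$ with $G_ix_i=0$ for all $i$. We bound the probability that such an $X$ exists, assuming that $\mathcal X$ is nonempty.

The $M$ singular values of any $X\in\mathcal X$ have mean square $1$. If their mean is $x$, Cauchy–Schwarz applied to all but the largest gives $\|X\|\le\phi(x)$. Since $\phi$ decreases on $[1/\sqrt M,1]$, we must have $x\le\xi$. Thus the nuclear norm of $X$ is at most $M\xi$.

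For unit vectors $y_i\in\mathbb R^{d-n}$, define
$$\Phi_{X,y}=\sum_i\big(\langle y_i,G_ix_i\rangle+\zeta_i\big),\qquad\Psi_{X,y}=\sum_i\big(\langle z_i,y_i\rangle+\langle h_i,x_i\rangle\big),$$
where $\zeta_i,z_i,h_i$ are independent standard Gaussians. The difference of their covariances is
$$\sum_i(1-\langle x_i,x_i'\rangle)(1-\langle y_i,y_i'\rangle),$$
so Fact 3 applies. With probability at least $1-2e^{-t^2/2}$,
$$\sum_i\|z_i\|\ge M\sqrt{d-n-1}-t\sqrt M,\qquad\|[h_1\cdots h_M]\|\le\sqrt d+\sqrt M+t.$$
On this event, the nuclear norm bound gives $\min_X\max_y\Psi\ge tM$. By Fact 3,
$$\min_X\sum_i\|G_ix_i\|+\sum_i\zeta_i\ge tM$$
with at least the same probability. Also $\Pr(\sum_i\zeta_i\ge tM)\le e^{-t^2/2}$. The minimum is therefore positive with probability at least $1-3e^{-t^2/2}$. Let $b\downarrow\phi(\xi)$. ∎

## Appendix C: Theoretical Results

### Proof of Theorem 1

*Rounding.* Each client rounds the entries of $H_i$ symmetrically to multiples of $h=1/(2Nd^2)$, and then adds $dhI$. The result lies between $H_i$ and $H_i+I/(Nd)$. Let $\tilde H$ be the average of these matrices, and let $\tilde\Lambda=\|\tilde H\|$. Since $\Lambda\ge1/N$,
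$$\Lambda\le\tilde\Lambda\le(1+1/d)\Lambda.$$

Let $x,y$ be the Gaussian probes. Abort if either has norm above $d$, which has probability at most $2/d$. Otherwise round their coordinates to multiples of $d^{-3}$ to obtain $x_0,y_0$. For every matrix $B$,
$$|x_0^\top By_0-x^\top By|\le3\|B\|/d.\tag{4}$$
All later arithmetic is exact. The transmitted coordinates are rationals with $O(R\log(Nd))$ bits.

Write $B_a=T_{2R}(2\tilde H/a-I)$.

*No $a\ge\tilde\Lambda$ passes the test.* Let $x_j',y_j'$ be the coordinates of $x,y$ in an ordered eigenbasis of $\tilde H$. By Kolmogorov's inequality, all partial sums of $x_j'y_j'$ have absolute value at most $5\sqrt d$, with probability at least $0.96$. On $[-1,1]$, the polynomial $T_{2R}$ is bounded by $1$ and has total variation $4R$. Summation by parts gives
$$|x^\top B_ay|\le5(4R+1)\sqrt d\le25R\sqrt d$$
for all $a\ge\tilde\Lambda$ simultaneously. By (4), $\hat a\le\tilde\Lambda$.

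*The value $a=\tilde\Lambda/\alpha$ passes.* For this $a$, the matrix $B=B_a$ satisfies $\|B\|\ge T_{2R}(2\alpha-1)\ge\beta^{2R}/2$. For $u>0$, diagonalizing $B$ gives
$$\mathbb E\exp\big(-u\|By\|^2/\|B\|_F^2\big)\le(1+2u)^{-1/2}.$$
Taking $u=1/(2t^2)$ yields $\Pr(\|By\|\le t\|B\|_F)\le\sqrt e\,t$. Given $y$, the variable $x^\top By$ is centered Gaussian with variance $\|By\|^2$. Hence
$$\Pr\big(|x^\top By|\le t^2\|B\|_F\big)\le2.5t.$$
Take $t=1/50$ and use (4). For $d\ge C$, with probability at least $0.95$,
$$|x_0^\top By_0|\ge10^{-4}\beta^{2R}>26R\sqrt d.$$

Thus $\tilde\Lambda/\alpha\le\hat a\le\tilde\Lambda$ with probability at least $0.91-2/d\ge0.9$. Dividing $\hat a$ by $1+1/d$ gives the claimed estimate. ∎

### Proof of Theorem 2

Order the $MR$ messages by round, and within a round by client. Let $W_t$ consist of $Y$ and the first $t$ messages. Write $\mathbb P_t,\mathbb Q_t,\mathbb P_t^{(i)}$ for its laws. The decoys have the same law under $\mathbb P$ and $\mathbb Q$, so $\mathbb P_0=\mathbb Q_0$.

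Suppose that message $t$ is sent by client $i$ in round $r$. Under both $\mathbb Q$ and $\mathbb P^{(i)}$, the inputs are independent given $(v,Y)$, and $E_i\sim\mu_{Y_i}$. Conditioning on the first $t-1$ messages restricts the inputs to a rectangle. Under both laws, $E_i$ given $W_{t-1}$ therefore has law $\mu_{Y_i}(\,\cdot\mid A_i)$.

It follows that the same kernel takes $\mathbb Q_{t-1}$ to $\mathbb Q_t$ and $\mathbb P^{(i)}_{t-1}$ to $\mathbb P^{(i)}_t$. Both $W_{t-1}$ and $W_t$ are functions of $(Y,\Pi^r)$, so two applications of Lemma 5 give
$$\begin{aligned}\mathrm{TV}(\mathbb P_t,\mathbb Q_t)&\le\epsilon_{i,r}+\mathrm{TV}(\mathbb P_t^{(i)},\mathbb Q_t)\\&\le\epsilon_{i,r}+\mathrm{TV}(\mathbb P_{t-1}^{(i)},\mathbb Q_{t-1})\\&\le2\epsilon_{i,r}+\mathrm{TV}(\mathbb P_{t-1},\mathbb Q_{t-1}).\end{aligned}$$
Summing over $t$, the final distance is at most
$$\frac C{\sqrt m}\sum_{r=1}^R\Big(M+(M-1)\sum_iJ_i^r\Big).$$
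Lemma 2, together with $s\ge n$ and $g\ge1$, gives (2). ∎

### Proof of Theorem 3

*Parameters.* Choose $M$ with $\gamma_M=\gamma$. Fix $\bar\gamma>\gamma$ such that $(1-\epsilon)\log\bar\gamma<(1-\epsilon/2)\log\gamma$. Define $p$ and $a$ by
$$\bar\gamma^2=\frac{(M-1)(1-p)}p,\qquad a=\frac{\big(\sqrt{1-p}+\sqrt{(M-1)p}\big)^2}M.$$
Since $\bar\gamma>1$, we have $1-p>1/M$.

Put $x=\sqrt{M-1}$ and $y=\bar\gamma/x$, so that $p=1/(1+y^2)$. The identity $(1+x^2)(1+y^2)=(x+y)^2+(xy-1)^2$ gives
$$\sqrt{1/a-1}=\frac{\bar\gamma-1}{x+\bar\gamma/x}.$$
The right side exceeds $\sqrt{\alpha-1}$ exactly when $\bar\gamma>\gamma_M$. Hence we can fix $a'$ with $a<a'<1/\alpha$.

Take $n=\lfloor pd\rfloor$ and $m=\lfloor n/\log d\rfloor$. Under the planted law, $\|\sum_iP_i\|=M$. Under the null law, Lemma 6 with $t=d^{1/4}$ gives $\|\sum_iP_i\|\le a'M$ with probability $1-o(1)$.

We have $g\to\bar\gamma^2$. Under (3), therefore, $g^R\le(d^{3/2}/s)^{1-\epsilon/2}$ for large $d$. The bound (2) is then at most
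$$O(\log^{7/2}d)\,(s/d^{3/2})^{\epsilon/2}=o(1).\tag{5}$$

*Estimation.* An $\alpha$-estimate is at least $M/(N\alpha)$ in the planted case. It is smaller than this value whenever $\|\sum_iP_i\|\le a'M$. Success probability $2/3$ would thus distinguish the two laws with advantage $1/3-o(1)$, contradicting (5).

*The losses.* Draw a uniform sign $b$. Independently draw $(P_i^b)_{i\le M}$ from the planted law and $(P_i^{-b})_{i\le M}$ from the null law. Set $P_i^\pm=0$ for $i>M$. Let $\chi(z)=\frac12+\frac z{1+z^2}\in[0,1]$. For $(z,w)\in\mathbb R\times\mathbb R^d$, define
$$F_i(z,w)=\kappa\left(\frac{(z^2-1)^2}{4(1+z^2)}+\frac{\|w\|^2}2\right)+\frac{\chi(z)\,w^\top P_i^+w+\chi(-z)\,w^\top P_i^-w}{2(1+\|w\|^2)}.$$
Here $\kappa\in(0,1]$ is fixed and small enough that $M/N+\kappa>\alpha(a'M/N+\kappa)$.

The first term is common to all clients and has bounded Hessian. The gradient and Hessian of the second term are bounded by absolute constants. This proves property 1.

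Each $F_i$ is nonnegative and vanishes exactly at $\theta_\pm=(\pm1,0)$. Moreover,
$$\nabla^2F_i(\theta_\pm)=\kappa I+\operatorname{diag}(0,P_i^\pm).$$
This proves properties 2 and 3, with $\theta_b$ the sharper point.

*Selection.* Compare each value of $b$ with the case in which both families of projections are null. In each comparison, the unchanged family can be treated as part of the protocol's randomness, so (5) applies. The outputs for $b=+$ and $b=-$ are therefore within distance $o(1)$. The protocol returns $\theta_{-b}$ with probability at most $1/2+o(1)$, which proves property 4. ∎

### Proof of Corollary 1

For $\alpha>N$, each client sends $\|H_i\|$ rounded down to a multiple of $1/d$, and the server uses (1).

For $\alpha<N$, apply Theorem 1 with $\alpha/(1+1/d)$ in place of $\alpha$. It needs $\log d/(4\log\beta)+O(\log\log d)$ rounds and messages of $O(d\log^2d)$ bits. Two parallel runs give a selection with probability at least $0.8$. The lower bound follows from Theorem 3, applied with $d-1$ in place of $d$ for selection, because $\log(d^{3/2}/s)=(\frac12-o(1))\log d$.

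It remains to compare the constants. Put $x=\sqrt{M-1}$, $b=\sqrt\beta$ and $t=\sqrt{\alpha-1}=(b-1/b)/2$. Then $\beta-1=2bt$ and $2b(x-t)=M-(b-x)^2$. If the last quantity is positive, then $M>\alpha$ and
$$\gamma_M-1=\frac{tM}{x-t}=\frac{\beta-1}{1-(b-x)^2/M}.$$
Thus $\gamma_M\ge\beta$, with equality when $M=\beta+1$.

If $\beta\le N-1$, some $M\in\{2,\dots,N\}$ has $|b-x|\le(\sqrt2-1)/2$. For this $M$, Bernoulli's inequality gives
$$\gamma_M\le1+1.022(\beta-1)\le\beta^{1.022}.\qquad∎$$

### Proof of Corollary 2

(a) The upper bound follows from (1), Theorem 1 and $\beta\ge\alpha$.

For the lower bound, let $c_R>0$ be small, and take
$$M=\min\big\{N,\lfloor c_R(d/k^2)^{1/(4R+3)}\rfloor\big\},\qquad n=\lfloor d/M\rfloor,\qquad m=\lfloor n/2\rfloor.$$
We may assume that $M$ exceeds a large absolute constant, since every factor is at least $1$. Then $1\le g\le4M^2$, and (2) is $O_R(kM^{2R+3/2}/\sqrt d)$. This is at most $0.1$ when $c_R$ is small.

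Apply Lemma 6 with $t=4$. Since $M^3\le d$, we have $1-\xi^2\le1/M+O(\sqrt{M/d})=O(1/M)$. Hence $\|\sum_iP_i\|=O(1)$ with probability at least $0.99$ under the null law. It equals $M$ under the planted law. An estimate within a sufficiently small constant multiple of $M$ would distinguish the two laws with advantage above $0.3$, a contradiction.

(b) We may assume $s\ge d$. Take
$$M=2,\qquad\delta=2\sqrt\varepsilon,\qquad n=\lfloor(\tfrac12-\delta)d\rfloor,\qquad m=\lfloor\delta n\rfloor.$$
In Lemma 6 with $t=4$, we have $\xi^2\ge(1+\delta)/2$ for large $d$. With probability at least $0.99$ under the null law,
$$\tfrac12\|P_1+P_2\|\le\tfrac12+\xi\sqrt{1-\xi^2}\le1-\delta^2/4<\frac1{1+\varepsilon}.$$
A $(1+\varepsilon)$-estimate therefore distinguishes the two laws.

On the other hand, $1\le g\le1+O(\delta)$ and $\delta\ge d^{-1/8}$. For $R\le c'\delta^{-1}\log d$, the bound (2) is at most
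$$\delta^{-7/2}\,d^{-1/2+O(c')+o(1)}\le d^{-1/16+O(c')+o(1)}.$$
This tends to zero when $c'$ is a small absolute constant. ∎
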